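# MEAN TRANSITION TIMES FOR STOCHASTIC APPROXIMATION WITH SLOWLY DECREASING GAINS: THE CRITICAL CONSTANT, AND A COMPLETE EXPANSION IN THE NONDEGENERATE MARKOV CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\sigma(X_n)\psi_n$, with Gaussian $\psi_n$, correlated $\xi_n$ and $a_n=A_0/\log(n+A_1)$. For sufficiently large $A_0$, Kushner found the logarithmic order of the mean time needed, after iteration $n$, to reach a target set. We sharpen this result, assuming bounded coefficients and a drift which points inward at infinity. Let $A^*$ be the largest exponential rate of the mean transition time at constant gain.

If $\sigma$ is uniformly nondegenerate and $\{\xi_n\}$ is a Markov chain satisfying a Doeblin condition, then for every $A_0>A^*$ the mean equals the mean at constant gain $a_n$ times $1+O(n^{-\gamma+o(1)})$, where $\gamma=1-A^*/A_0$. It also has an expansion to all orders. Neither continuity of the coefficients nor any condition on limit sets is needed.

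Under large deviation, controllability and boundary conditions of Kushner's type, with finitely many limit sets and possibly degenerate or non-Markov noise, his formula holds for all $A_0>A^*$ and fails for all $A_0<A^*$. If both sets of conditions hold and one limit set is strictly the deepest, then $\gamma$ is optimal, and the mean from that set at $A_0=A^*$ is determined by the constant gain means up to a factor tending to one. It can be finite or infinite.

**Key words.** Stochastic approximation, simulated annealing, mean transition time, large deviations, adiabatic expansion

## 1. Introduction

Our subject is the annealed stochastic approximation algorithm

$$X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\sigma(X_n)\psi_n,\qquad X_n\in R^r,\tag{1.1}$$

where $a_n=A_0/\log(n+A_1)$, $A_0>0$, $A_1>1$. The $\xi_n$ represent sampling noise, and the Gaussian $\psi_n$ are added to let the iterates leave local minima.

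Start at iteration $n$ in a set $G$, and let $\tau^n$ be the sum of the gains used before $G$ is left. Let $\tau_\varepsilon$ be the same time for the constant gain $\varepsilon$. When $G$ is the complement of a neighborhood of some limit sets of the mean ODE, these are transition times. The main theorem of Kushner [1, Theorem 2] says that, for $x$ in another limit set $K_i$ and for large enough $A_0$,

$$\lim_n a_n\log E_x\tau^n=\lim_\varepsilon\varepsilon\log E_x\tau_\varepsilon=W-M_i.\tag{1.2}$$

Here $W$ and $M_i$ are the graph minima of Freidlin and Wentzell [2]. The theorem does not say how large $A_0$ must be, and it compares the two means only up to a factor $n^{o(1)}$.

Section 2 contains the standing assumption and two lemmas. In Section 3 we take $\sigma$ uniformly nondegenerate and $\{\xi_n\}$ Markov with a Doeblin condition. For every $A_0$ above a constant $A^*$, we prove that

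$$E\tau^n=\big[1+O(n^{-\gamma+o(1)})\big]E\tau_{a_n},\qquad \gamma=1-A^*/A_0,\tag{1.3}$$

and we give all further terms (Theorem 1). The coefficients and $G$ need only be measurable. Thus any prefactor known for constant gain carries over to (1.1).

Section 4 uses large deviation hypotheses like those of [1] instead. There $A^*=\max_i(W-M_i)$, and this is the exact threshold for (1.2) (Theorem 2). In Section 5 both sets of hypotheses are used, and one limit set is strictly the deepest. We show that the exponent in (1.3) is optimal, and treat $A_0=A^*$ (Theorem 3).

Critical constants for the *convergence* of annealing are classical [3]–[5]. The closest work on *exit times* is that of Catoni [6], Miclo [7], and Chiang and Chow [8]. They obtain sharp leading order results for exit from cycles and related sets, on a fixed finite state space with explicitly given rates. The threshold in Theorem 2 is the one that this theory suggests. On a continuous space, logarithmic estimates are given in [9] for nearly homogeneous diffusions with one attractor, and in [10] for constant gain stochastic gradient descent. In [11] an annealed Langevin diffusion is compared with a frozen one, on time windows, by a change of measure. We know of no earlier result like (1.3) for (1.1).

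The terms of our expansion come from the usual adiabatic iteration (see [12] for master equations). The difficulty is to bound them, since the resolvent identity alone requires $A_0>2A^*$. The key new fact is Lemma 3: although the constant gain Green operator may be exponentially large in $1/\varepsilon$, it is analytic in the gain on a disc whose radius is a *power* of $\varepsilon$. The proof combines Nummelin's splitting [13] with the known insensitivity of finite chains to small relative changes of their entries [14], [15]. Section 4 follows the embedded chain method of [1], [2], and Section 5 uses a leveling property like that of Day [16].

## 2. Definitions and Assumptions

The $\psi_n$ are independent standard normal vectors in $R^r$, and are not truncated. They are independent of $\{\xi_n\}$, whose values lie in a standard Borel space $\Xi$. Let $\mathcal F_k$ be generated by $\xi_l$, $l\le k$, and $\psi_l$, $l<k$. Throughout, $\varepsilon$ is small, $n$ is large, and $c,C$ are positive constants which may change from line to line.

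**A2.1.** The functions $b$ and $\sigma$ are bounded and Borel. For some $c_0>0$, $x'b(x,\xi)\le-c_0|x|$ for all $\xi$ and all large $|x|$. The set $G$ is nonempty and Borel, and its complement contains an open ball.

The drift condition replaces the confinement condition (A4.2) of [1]. For bounded $G$ it can be arranged by changing $b$ away from $G$.

For the process started at $X_n=x\in G$, put

$$\nu^n=\inf\{k\ge n:X_k\notin G\},\qquad \tau^n=\sum_{n\le k<\nu^n}a_k .$$

For constant gain $\varepsilon$, let $\nu_\varepsilon$ be the number of steps until exit, and $\tau_\varepsilon=\varepsilon\nu_\varepsilon$.

A deterministic gain sequence $\{\alpha_k\}$ is an *$\varepsilon$-sequence* if $|\alpha_k/\varepsilon-1|\le\sqrt\varepsilon$ for all $k$. For large $k$, the gains $a_l$, $k/2\le l\le 3k$, are part of an $a_k$-sequence. Put $V(x)=\exp\sqrt{1+|x|^2}$.

**Lemma 1.** (a) *There is a ball $B=\{|x|\le R\}$ such that, for each $q\ge1$ and each small enough gain $\alpha$,*

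$$E[V^q(X_{k+1})\mid\mathcal F_k]\le(1-c\alpha)V^q(X_k)+C_q\alpha I_B(X_k).\tag{2.1}$$

*Hence $\sup_kE_xV^q(X_k)\le C_qV^q(x)$ when all gains are small. For an $\varepsilon$-sequence, the mean number of steps needed to reach $B$ is at most $CV(x)/\varepsilon$.*

(b) *Given $s>0$ and a bounded set of initial points, there is a ball $B'$ such that, for $\varepsilon$-sequences, the probability of being outside $B'$ after $k$ steps is at most $(k+1)e^{-s/\varepsilon}$.*

**Proof.** The gradient of $\log V$ is $e(x)=x/\sqrt{1+|x|^2}$, and its Hessian has norm at most one. So one step increases $\log V$ by at most $\alpha e'(b+\sigma\psi)+C\alpha^2(1+|\psi|^2)$. For $q\alpha\le1$, the Schwarz inequality gives

$$E[V^q(X_{k+1})\mid\mathcal F_k]\le V^q(X_k)\exp\{q\alpha[e'b+Cq\alpha+C\alpha]\}.$$

There are $\lambda_0>0$ and $B$ such that, for $q\alpha\le\lambda_0$, the bracket is at most $-c$ off $B$ and at most $C$ on $B$. This proves (2.1). Iteration and optional stopping give the rest of (a). For (b), take $q=\lambda_0/(2\varepsilon)$. Then $EV^q(X_k)\le(k+1)e^{C/\varepsilon}$, and Markov's inequality applies. Q.E.D.

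Next, let weights $p_{ij}$ be given for $1\le i\le m$, $0\le j\le m$, $j\ne i$. Define the $m\times m$ matrix $\Delta(p)$ by $\Delta_{ij}=-p_{ij}$ for $j\neq i$, and $\Delta_{ii}=\sum_{j\ne i}p_{ij}$, where the sum includes $j=0$.

Let $\mathcal G$ be the set of graphs on $\{0,\dots,m\}$ with no cycles, one arrow out of each of $1,\dots,m$, and none out of $0$. Define $\mathcal G_{ij}$ in the same way, except that no arrow leaves $j$, and the chain of arrows from $i$ must end at $j$. Write $p(g)$ for the product of the weights of the arrows of $g$. The matrix-tree theorem [17], an algebraic identity valid for complex weights, states that

$$\det\Delta(p)=\sum_{g\in\mathcal G}p(g),\qquad [\operatorname{adj}\Delta(p)]_{ij}=\sum_{g\in\mathcal G_{ij}}p(g).\tag{2.2}$$

**Lemma 2.** *Let $p\ge0$, let $\Delta(p)$ be invertible, and put $t=\Delta(p)^{-1}1$. Suppose that complex weights $\tilde p$ satisfy*

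$$|\tilde p_{ij}-p_{ij}|\le p_{ij}/(4m)+\omega,\qquad 8m\omega\max_it_i\le1 .$$

*Then $\Delta(\tilde p)$ is invertible, and $|(\Delta(\tilde p)^{-1}f)_i|\le4t_i\max_j|f_j|$.*

**Proof.** Write $\tilde p=\hat p+e$, with $|\hat p_{ij}-p_{ij}|\le p_{ij}/(4m)$ and $|e_{ij}|\le\omega$. For each graph, $|\hat p(g)-p(g)|\le p(g)/3$. By (2.2), $\Delta(\hat p)$ is invertible and $|\Delta(\hat p)^{-1}|\le2\Delta(p)^{-1}$ entrywise. Thus $\Delta(e)\Delta(\hat p)^{-1}$ has norm at most $1/2$ for the maximum norm. Now use $\Delta(\tilde p)^{-1}=\Delta(\hat p)^{-1}[I+\Delta(e)\Delta(\hat p)^{-1}]^{-1}$. Q.E.D.

## 3. The Escape Time Problem for an Arbitrary Set

In this section we use the following two conditions.

**A3.1.** The matrix $\sigma(x)$ has a bounded inverse.

**A3.2.** The sequence $\{\xi_n\}$ is a homogeneous Markov chain with kernel $\Pi$. There are a probability measure $\pi$, a number $\theta_0>0$, an integer $\ell$, and a measurable map $\ell_0:\Xi\to\{1,\dots,\ell\}$ such that $\Pi^{\ell_0(\xi)}(\xi,\cdot)\ge\theta_0\pi$ for all $\xi$.

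Condition A3.2 covers i.i.d. noise, uniformly ergodic chains, and all irreducible finite chains, including the cyclic noise of [1, Section 5].

Write $Z_k=(X_k,\xi_k)$, $z=(x,\xi)$, and $u_\varepsilon(z)=E_z\nu_\varepsilon$. Enlarge $B$ so that it meets $G$ and contains a ball disjoint from $G$. By (2.1), we can also arrange that, for gain $\varepsilon$,

$$E_zV(X_\ell)\le(1-c\varepsilon)V(x),\qquad x\notin B.\tag{3.1}$$

Define

$$N(\varepsilon)=\sup\{u_\varepsilon(z):x\in G,\ |x|\le R+1,\ \xi\in\Xi\},\qquad A^*=\limsup_{\varepsilon\to0}\varepsilon\log N(\varepsilon).\tag{3.2}$$

Let $p_\varepsilon(z,y)$ be the Gaussian density of $X_1$. By A3.1,

$$p_\varepsilon(z,y)\ge c\varepsilon^{-r}\quad\text{if }|y-x|\le4r\varepsilon .\tag{3.3}$$

So, from $|x|\le R+1$, the process follows a line segment out of $G$ in $C/\varepsilon$ steps with probability at least $e^{-C/\varepsilon}$. Repeating the attempt, and using Lemma 1(a) for the returns to $B$, gives

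$$N(\varepsilon)\le e^{C/\varepsilon},\qquad u_\varepsilon\le N(\varepsilon)+CV/\varepsilon .\tag{3.4}$$

In particular $0\le A^*<\infty$, and $A^*$ does not change if $R$ is increased.

Let $\mathcal B$ be the space of complex Borel functions on $G\times\Xi$ with $\|f\|=\sup|f|/V<\infty$. For complex $\zeta$ near $\varepsilon$, define $p_\zeta$ by putting $\zeta$ for $\varepsilon$ in the formula for the density, and set

$$Q_\zeta f(z)=\int_G\int_\Xi p_\zeta(z,y)f(y,\xi')\,\Pi(\xi,d\xi')\,dy,\qquad\Gamma_\zeta=(I-Q_\zeta)^{-1}.$$

The inverse exists by Lemma 3 below. With $a(s)=A_0/\log(s+A_1)$, define

$$v_0(s)=a(s)\Gamma_{a(s)}1,\qquad v_{j+1}(s)=\Gamma_{a(s)}Q_{a(s)}\,[v_j(s+1)-v_j(s)].\tag{3.5}$$

These functions involve constant gain problems only, and $v_0(n)(z)=E_z\tau_{a_n}$.

**Theorem 1.** *Assume A2.1, A3.1 and A3.2. Let $A_0>A^*$ and $\gamma=1-A^*/A_0$. For each integer $p\ge1$ and each $d>0$,*

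$$E_z\tau^n=\sum_{j=0}^{p-1}v_j(n)(z)+O(n^{-p\gamma+d})\,E_z\tau_{a_n},\tag{3.6}$$

*uniformly for $\xi\in\Xi$ and $x$ in bounded subsets of $G$. With the same uniformity, $v_j(n)(z)=O(n^{-j\gamma+d})E_z\tau_{a_n}$.*

**Remark.** The case $p=1$ is (1.3). The error is relative to the mean from the same initial state, even when that mean is exponentially smaller than $N(a_n)$.

The proof rests on the following lemma.

**Lemma 3.** *On the disc $|\zeta-\varepsilon|\le\varepsilon^{r+6}$, the operator $\Gamma_\zeta$ exists on $\mathcal B$ and is analytic in $\zeta$, and*

$$|\Gamma_\zeta f(z)|\le C\varepsilon^{-1}\|f\|\,[V(x)+u_\varepsilon(z)].\tag{3.7}$$

**Proof.** *Part 1. Likelihood ratios.* All expectations refer to gain $\varepsilon$. Put $\delta=|\zeta-\varepsilon|/\varepsilon$ and $t=\varepsilon/\zeta$. At $y=x+\varepsilon(b+\sigma\psi)$,

$$p_\zeta/p_\varepsilon=t^r\exp\{-\tfrac12[(t\psi+(t-1)\sigma^{-1}b)^2-\psi^2]\},$$

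where $w^2$ means $\sum w_i^2$. Let $\Lambda_\zeta$ be the product of these ratios over a block of $\ell$ steps, and let $\Psi$ be the sum of $1+|\psi_k|^2$ over the block. For $\delta\le c$,

$$|\Lambda_\zeta-1|\le e^{C\delta\Psi}-1,\qquad V(X_\ell)\le V(x)e^{C\varepsilon\Psi}.\tag{3.8}$$

The same bounds hold for a single step. Hence $Q_\zeta$ is analytic and uniformly bounded for $\delta\le c$, and $\|Q_\zeta^\ell-Q_\varepsilon^\ell\|\le C\delta$. Also $E_z\Lambda_\zeta=1$, by analytic continuation from real $\zeta$. From now on $\delta\le\varepsilon^{r+5}$.

*Part 2. Splitting.* Consider the cubes of a grid of side $\varepsilon$ which meet $B$. Call such a cube $D$ *thick* if at least half of its volume is in $G$. List the sets

$$(D\cap G)\times\{\xi:\ell_0(\xi)=l\},\qquad D\text{ thick},\quad 1\le l\le\ell,$$

as $\mathcal Z_1,\dots,\mathcal Z_m$, so that $m\le C\varepsilon^{-r}$. Let $\mu_i$ be the corresponding product of the uniform law on $D\cap G$ and $\pi\Pi^{\ell-l}$.

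Condition on the $\xi_k$, and use (3.3) to keep all $\ell$ steps in $D\cap G$. With A3.2, this gives a $\theta>0$, independent of $\varepsilon$, such that

$$Q_\varepsilon^\ell(z,\cdot)\ge2\theta\mu_i,\qquad z\in\mathcal Z_i .$$

Decreasing $\theta$, we may suppose that from a cube which is not thick the process exits in one step with probability at least $\theta$. Put

$$s_i=\theta I_{\mathcal Z_i},\qquad H_\zeta f=Q_\zeta^\ell f-\sum_{i=1}^m s_i\,\mu_i(f).$$

Then $H_\varepsilon$ is a nonnegative kernel, with mass at most $1-\theta$ when $x\in B$. By (3.8), $H_\varepsilon V\le(1-\theta+C\varepsilon)V$ there. Together with (3.1) this gives $\|H_\varepsilon\|\le1-c\varepsilon$. Therefore

$$\|(I-H_\zeta)^{-1}\|\le C/\varepsilon .\tag{3.9}$$

Put $s_0=1-Q_\zeta^\ell1=E_z[\Lambda_\zeta;\nu_\varepsilon\le\ell]$, and

$$q_j(\cdot,\zeta)=(I-H_\zeta)^{-1}s_j,\qquad0\le j\le m.$$

Since $(I-H_\zeta)1=\sum_{j=0}^ms_j$, we have $\sum_{j=0}^mq_j=1$.

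*Part 3. A relative bound for the $q_j$.* Run the process in blocks of $\ell$ steps. Stop with label $0$ after a block in which it leaves $G$. After any other block, leading from $z\in\mathcal Z_i$ to $z'$, stop with label $i$ with probability

$$\vartheta(z,z')=\frac{\theta\,d\mu_i}{dQ_\varepsilon^\ell(z,\cdot)}(z')\le\tfrac12,$$

where a jointly measurable density is used. Put $\vartheta=0$ if $z$ is in no $\mathcal Z_i$.

Give a block the weight $\Lambda_\zeta$ if it stops with label $0$, the weight $1$ if it stops with another label, and the weight $(\Lambda_\zeta-\vartheta)/(1-\vartheta)$ if it does not stop. The weighted kernel for not stopping is $H_\zeta$, and the weighted probability of stopping with label $j$ is $s_j$. So, if $\mathcal W$ is the product of the weights,

$$q_j(z,\zeta)=E_z[\mathcal W;\ \text{the label is }j].$$

Let $\Sigma$ be the sum of $\Psi$ over the blocks used. By (3.8), $|\mathcal W-1|\le e^{C\delta\Sigma}-1$.

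The operator $f\mapsto E_z[e^{\varepsilon^2\Psi}f(Z_\ell);\text{ no stop}]$ is within $C\varepsilon^2$ of $H_\varepsilon$ in norm. Summing its powers gives $E_ze^{\varepsilon^2\Sigma}\le CV(x)/\varepsilon$, which also shows that $\mathcal W$ is integrable. Separating the events $\Sigma\le\varepsilon^{-4}$ and $\Sigma>\varepsilon^{-4}$, we get

$$|q_j(z,\zeta)-q_j(z,\varepsilon)|\le C\varepsilon^{r+1}q_j(z,\varepsilon)+e^{-1/(3\varepsilon^2)}V(x).\tag{3.10}$$

*Part 4. The finite system.* Put $p_{ij}(\zeta)=\mu_i(q_j(\cdot,\zeta))$. These numbers sum to one over $0\le j\le m$. Hence $I-(p_{ij})_{i,j\ge1}=\Delta(p)$. With $\tilde f=(I-H_\zeta)^{-1}f$, the equation $w=f+Q_\zeta^\ell w$ is equivalent to

$$w=\tilde f+\sum_{i=1}^mq_i(\cdot,\zeta)\,y_i,\qquad\Delta(p(\zeta))\,y=(\mu_i(\tilde f))_i,\tag{3.11}$$

and then $y_i=\mu_i(w)$.

First take $\zeta=\varepsilon$, $f=1$ and $w=\sum_kQ_\varepsilon^{k\ell}1\le u_\varepsilon$. Since $\tilde f\ge1$, we have $y_i\ge1+\sum_{j\ge1}p_{ij}(\varepsilon)y_j$. It follows that $\Delta(p(\varepsilon))$ is invertible, and that $t=\Delta(p(\varepsilon))^{-1}1$ satisfies

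$$t_i\le y_i\le N(\varepsilon),\qquad\sum_iq_i(z,\varepsilon)t_i\le u_\varepsilon(z).$$

Now take general $\zeta$ and $f$. By (3.4) and (3.10), Lemma 2 applies with $\omega=Ce^{-1/(3\varepsilon^2)}$. So (3.11) has a unique solution, and $|y_i|\le C\varepsilon^{-1}\|f\|t_i$ by (3.9). Also, (3.10) gives $\sum_i|q_i(z,\zeta)|t_i\le2u_\varepsilon(z)+V(x)$.

Thus $(I-Q_\zeta^\ell)^{-1}$ exists and satisfies (3.7). (If $m=0$, this is just (3.9).) Finally, $\Gamma_\zeta=(I-Q_\zeta^\ell)^{-1}(I+Q_\zeta+\dots+Q_\zeta^{\ell-1})$. Q.E.D.

**Proof of Theorem 1.** *Part 1.* Let $r_n=na_n^{r+6}=n^{1-o(1)}$. For complex $s$ with $|s-n|\le r_n$ we have $|a(s)-a_n|\le a_n^{r+6}$, so Lemma 3 applies with $\varepsilon=a_n$. By (3.2) and (3.4), $\|V+u_{a_n}\|\le n^{1-\gamma+o(1)}$.

We claim that $v_j$ is analytic for $|s-n|\le2^{-j}r_n$, and that on this disc

$$|v_j(s)(z)|\le n^{-j\gamma+o(1)}[V(x)+u_{a_n}(z)].\tag{3.12}$$

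For $j=0$ this is Lemma 3. If it holds for $j$, then Cauchy's estimate gives

$$\|v_j(s+1)-v_j(s)\|\le n^{-(j+1)\gamma+o(1)}\tag{3.13}$$

on the next disc, and Lemma 3 gives (3.12) for $j+1$. Since $u_{a_n}\ge1$, the last assertion of the theorem follows.

*Part 2.* Take an integer $p'>p+2/\gamma$, and put $w_k=\sum_{j\le p'}v_j(k)$. By (3.5),

$$w_k-Q_{a_k}w_{k+1}=a_k-e_k,\qquad e_k=Q_{a_k}[v_{p'}(k+1)-v_{p'}(k)].$$

Put $P_k=P_z\{\nu^n>k\}$. Iterating from $n$ to $l$, we obtain

$$w_n(z)=\sum_{k=n}^{l-1}a_kP_k-\sum_{k=n}^{l-1}E_z[e_k(Z_k);\nu^n>k]+E_z[w_l(Z_l);\nu^n>l].\tag{3.14}$$

By (3.13) and Lemma 1(a), the second sum is $O(n^{-p\gamma})$, uniformly in $l$. By (3.12) and Hölder's inequality, the last term is at most $Cl^{1-\gamma/2}P_l^{1-\gamma/6}$ in absolute value. Hence, for fixed $n$,

$$(l-n)a_lP_l\le C_n+Cl^{1-\gamma/2}P_l^{1-\gamma/6}.$$

Whichever term on the right is larger, we get $P_l=O(l^{-1}\log l)$. So the last term of (3.14) tends to zero as $l\to\infty$, and

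$$E_z\tau^n=\sum_{k\ge n}a_kP_k=w_n(z)+O(n^{-p\gamma}).$$

Now use $E_z\tau_{a_n}\ge a_n$, and bound the terms with $p\le j\le p'$ by (3.12). Q.E.D.

## 4. Asymptotic (Large Time) Transitions: The Critical Constant

We now drop A3.1 and A3.2. For a process reset to $x$ at iteration $k$, put $y(t)=X_{k+\lfloor t/\varepsilon\rfloor}$. Distances between paths are uniform distances on $[0,T]$.

**A4.1.** The functions $b(\cdot,\xi)$ and $\sigma$ are Lipschitz, uniformly in $\xi$. There is an action $S(T,\phi)=\int_0^TL(\dot\phi,\phi)\,dt$, with $L\ge0$, which vanishes exactly on the solutions of a Lipschitz ODE $\dot x=\bar b(x)$. Put $\Phi_s^x(T)=\{\phi:\phi(0)=x,\ S(T,\phi)\le s\}$. The union of these sets over any compact set of $x$ is compact. Given $T,s,d,h>0$, for small constant gain $\varepsilon$,

$$\begin{aligned}P\{\operatorname{dist}(y,\phi)<h\mid\mathcal F_k\}&\ge e^{-(s+d)/\varepsilon},\qquad\phi\in\Phi^x_s(T),\\ P\{\operatorname{dist}(y,\Phi_s^x(T))\ge h\mid\mathcal F_k\}&\le e^{-(s-d)/\varepsilon},\end{aligned}\tag{4.1}$$

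uniformly in $\phi$, in $k$, in the conditioning data, and in $x$ in compact sets.

These are the conditional estimates (2.6′), (2.7′) on which [1] is based, written in the form used in [2]. In [1] they are obtained from uniform convergence of the conditional logarithmic moment generating functions of the noise.

**A4.2.** The set $G$ is open, and contains disjoint nonempty compact invariant sets $K_1,\dots,K_m$ of the ODE. Every solution which stays in $\bar G$ has a limit point in their union. For each $d>0$ there are $\eta>0$, $T_1<\infty$ and a compact subset of $G$, inside which any two points within distance $\eta$ of the same $K_i$ can be joined in time at most $T_1$ with action at most $d$.

The last requirement is the controllability condition of [1], with the paths kept away from the target. For $j\ne i$, let $S_{ij}\le\infty$ be the infimum of the action over paths in $G$ from $K_i$ to $K_j$. Let $S_{i0}$ be the infimum over paths from $K_i$ to $R^r\setminus\bar G$.

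**A4.3.** Each $S_{i0}$ is finite. The numbers $S_{ij}$ and $S_{i0}$ do not change when $G$ and $\bar G$ are interchanged in their definitions.

In the transition problem, $G$ is the complement of the closed $\mu$-neighborhood of the target sets, and the $K_i$ are the remaining limit sets. The infima are then monotone in $\mu$, so the second part of A4.3 holds for all but countably many $\mu$. The restriction to paths in $G$ follows [2]. It is not written out in [1], but without it a deep well lying behind the target would be counted.

Let $S(g)$ be the sum of the $S_{ij}$ over the arrows of $g$, and put

$$W=\min_{g\in\mathcal G}S(g),\qquad M_i=\min_j\min_{g\in\mathcal G_{ij}}S(g),\qquad A^*=\max_i\,(W-M_i).\tag{4.2}$$

By (4.5) below, this agrees with (3.2) when the conditions of Section 3 also hold. For $m=1$, the escape problem of [1, Theorem 1], $A^*=S_{10}$.

**Theorem 2.** *Assume A2.1 and A4.1–A4.3.*

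(a) *If $A_0>A^*$, then (1.2) holds for $x\in K_i$. Given $d>0$, both expressions in (1.2) are eventually within $d$ of $W-M_i$, uniformly on some neighborhood of $K_i$.*

(b) *If $A_0<A^*$, then there are $j$ and $c>0$ such that $P_x\{\tau^n<\infty\}\le n^{-c}$ for $x$ near $K_j$ and large $n$. Moreover, $E_x\tau^n=\infty$ for large $n$ if $x\in K_j$, or if $x\in K_i$ with $S_{ij}<\infty$. Under A3.1 this holds for every $x\in G$.*

We first set up an embedded chain. Fix $d>0$ with $1/d>\sum_iS_{i0}$, and take $\eta,T_1$ from A4.2. Let $g_i$ be the closed $\eta$-neighborhood of $K_i$, with $\eta$ small enough that these sets are disjoint. Put $g_0=R^r\setminus G$. For each finite $S_{ij}$, including $j=0$, choose an admissible path $\phi_{ij}$ with action at most $S_{ij}+d$. Let $T$ exceed the durations of these paths by at least $T_1+1$.

Let $\rho_0$ be the first index at which the process is in $g_0\cup\dots\cup g_m$. Let $\rho_{l+1}$ be the first such index not less than $\rho_l+\lfloor T/\varepsilon\rfloor$, or the exit index if that comes sooner. Put $Y_l=i$ if $X_{\rho_l}\in g_i$. The label $0$ is absorbing.

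**Lemma 4.** *There is a $T'<\infty$ such that, uniformly over $\varepsilon$-sequences, the following hold. The mean number of steps until $\rho_0$ is at most $CV(x)/\varepsilon$. On $\{Y_l=i\}$, $i\ne0$,*

$$E[\rho_{l+1}-\rho_l\mid\mathcal F_{\rho_l}]\le C/\varepsilon,\qquad P\{\rho_{l+1}-\rho_l>T'/\varepsilon\mid\mathcal F_{\rho_l}\}\le e^{-1/(d\varepsilon)},\tag{4.3}$$

*and, for $j\ne i$,*

$$e^{-(S_{ij}+5d)/\varepsilon}\le P\{Y_{l+1}=j\mid\mathcal F_{\rho_l}\}\le e^{-(\min(S_{ij},1/d)-5d)/\varepsilon}.\tag{4.4}$$

**Proof.** Run an $\varepsilon$-sequence and the constant gain $\varepsilon$ with the same noise for $t/\varepsilon$ steps. By Gronwall's inequality the paths differ by at most $\sqrt\varepsilon\,e^{C\Sigma}$, where $\Sigma=\varepsilon\sum(1+|\psi_k|)$. Since $P\{\Sigma>s\}\le e^{(Ct-s)/\varepsilon}$, the estimates (4.1) hold uniformly over $\varepsilon$-sequences.

Let $D$ be $\bar G$ with the interiors of $g_1,\dots,g_m$ removed, and let $B'$ be a closed ball. By A4.2 and compactness, all solutions of the ODE from $B'\cap\bar G$ leave $D$ before some time $T_0$. By compactness of the level sets, there are $s,h>0$ such that each path in $\Phi_s^x(T_0)$, $x\in B'\cap\bar G$, gets farther than $h$ from $D$. So, from $B'$, the process stays in $D$ for $T_0/\varepsilon$ steps with conditional probability at most $e^{-s/(2\varepsilon)}$.

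Take $B'=B$. Repeated trials and Lemma 1(a) give both bounds on means. Next take $B'$ from Lemma 1(b), with exponent $2/d$. Enough successive intervals of length $T_0$ then give the second bound in (4.3).

For the lower bound in (4.4), join the current point to the start of $\phi_{ij}$, follow $\phi_{ij}$, and then follow the ODE up to time $T$. The action is at most $S_{ij}+2d$. A thin enough tube about this path, with radius independent of the current point, forces $Y_{l+1}=j$. Apply (4.1).

For the upper bound, put $s=\min(S_{ij},1/d)-3d$, which we may suppose positive. By A4.2 and A4.3, a path which goes from $g_i$ to $g_j$ within $\bar G$ has action at least $S_{ij}-2d>s$. By compactness there is thus an $h>0$ such that, if $Y_{l+1}=j$ and $\rho_{l+1}-\rho_l\le T'/\varepsilon$, then $y$ is at distance at least $h$ from $\Phi_s^x(T')$. Apply (4.1) and (4.3). Q.E.D.

The sequence $\{Y_l\}$ need not be Markov. Let $\mathcal P$ be the set of stochastic matrices on $\{0,\dots,m\}$, with $0$ absorbing, whose off-diagonal entries obey the bounds in (4.4).

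**Lemma 5.** *Let $F$ be a set of labels containing $0$, and let $\kappa=\inf\{l:Y_l\in F\}$. Let $i'\in F$ and $0<\beta\le1$. Given $\mathcal F_{\rho_0}$, each of $E\kappa$ and $E[\beta^\kappa;Y_\kappa=i']$ lies between its minimum and maximum for Markov chains with matrices in $\mathcal P$. Each extreme is attained by one matrix for all initial labels.*

**Proof.** Consider the equation $w_i=e+\beta\max_p\sum_jp_{ij}w_j$, $i\notin F$. For $E\kappa$, take $e=\beta=1$ and $w=0$ on $F$. For the other quantity, take $e=0$ and $w=I_{\{i'\}}$ on $F$. Since the $p_{i0}$ have a positive lower bound, the right side is a contraction, and there is a unique solution. The rows vary independently over compact sets, so the maximizing rows form a matrix in $\mathcal P$ whose value is $w$. By (4.4), $el+\beta^lw_{Y_l}$, stopped at $\kappa$, is a supermartingale. This gives the upper bound. The lower bound is proved in the same way. Q.E.D.

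For $p\in\mathcal P$, the vector of mean absorption times is $\Delta(p)^{-1}1$. Put $d'=10md$, and let $\nu$ be the number of steps until exit for an $\varepsilon$-sequence. Then (2.2) and Lemmas 4 and 5 give

$$|\varepsilon\log E_x\nu-(W-M_i)|\le d'\quad(x\in g_i),\qquad E_x\nu\le V(x)e^{(A^*+d')/\varepsilon}\quad(x\in G).\tag{4.5}$$

These bounds hold conditionally on the past, from any starting index. By the choice of $d$, the truncation at $1/d$ does not affect the minima in (4.2).

**Proof of Theorem 2.** *Part 1.* Let $A_0>A^*$, and choose $d$ so that $(A^*+d')/A_0=1-3c$ with $c>0$. For $k\ge n$, divide the iterations from $k$ to $2k$ into $p$ nearly equal pieces. If $V\le k^c$ at the start of a piece, then (4.5) and Markov's inequality bound the conditional probability of surviving the piece by $k^{-c}$. By Lemma 1(a), the probability that $V>k^c$ there is smaller than any power of $1/k$. Taking $p$ large, we get, for $x$ in a bounded set,

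$$P_x\{\nu^n>2k\}\le k^{-4},\qquad k\ge n.$$

Let $\tilde\nu$ be the exit index when the gain is frozen after iteration $2n$. These gains form an $a_n$-sequence, and the two processes agree up to $2n$. The last display gives $E(\nu^n-2n)^+\to0$. With (4.5) and the Schwarz inequality, it also gives

$$E(\tilde\nu-2n)^+\le nE[V(X_{2n});\nu^n>2n]\to0 .$$

Since $a_{2n}(\min(\nu^n,2n)-n)\le\tau^n\le a_n(\nu^n-n)$, part (a) follows from (4.5), because $d$ is arbitrarily small.

*Part 2.* Let $A_0<A^*$ and $\lambda=e^{-A_0/\varepsilon}$. For a Markov chain on the labels, put

$$\varphi_{ii'}=E_i[(1+\lambda)^{-\kappa};Y_\kappa=i'],\qquad F=\{0,i'\}.$$

These numbers solve a linear system with right side $(p_{ii'})_i$. Its matrix has the form $\Delta$, with $F$ merged into one label and $\lambda$ added to the weights of the arrows into it. By (2.2), $\varphi_{ii'}$ is a ratio of polynomials with nonnegative coefficients in $\lambda$ and the off-diagonal entries.

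For the reference chain $p_{ij}=m^{-1}e^{-S_{ij}/\varepsilon}$, the limits $D_{ii'}=-\lim\varepsilon\log\varphi_{ii'}$ therefore exist in $[0,\infty]$. The Markov property gives $D_{ji'}\le D_{ji}+D_{ii'}$.

Choose a label $j$ whose mean absorption time $t_j$ is the largest, along some sequence $\varepsilon\to0$. For $F=\{0\}$ we have $t_j\le l+P_j\{\kappa>l\}t_j$, so $P_j\{\kappa\le l\}\le l/t_j$. Hence $\varphi_{j0}\le1/(\lambda t_j)$, and $D_{j0}\ge A^*-A_0>0$.

Let $\mathcal C=\{i:D_{ji}=0\}$. This set contains $j$ but not $0$. By the triangle inequality, $D_{ii'}>0$ for $i\in\mathcal C$, $i'\notin\mathcal C$. By the polynomial formula, if $d$ is small then $\varphi_{ii'}\le e^{-c/\varepsilon}$ for all such pairs and all matrices in $\mathcal P$. We also require $1/d\ge2A_0$.

*Part 3.* Suppose that $X_k$ is in $g_{\mathcal C}=\bigcup_{i\in\mathcal C}g_i$. Start the embedded chain at $k$, with $\varepsilon=a_k$ and the gain frozen after $3k$. Here $(1+\lambda)^k\le e$. By Lemma 5 and (4.3), outside an event of conditional probability at most $k^{-c}$, the first $k$ labels are in $\mathcal C$ and each of the first $k$ transitions takes at most $T'/\varepsilon$ steps. In that case the process is again in $g_{\mathcal C}$ at some index in $[2k,3k]$, and has not left $G$.

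Repeating this argument gives $P_x\{\tau^n<\infty\}\le\sum_l(2^ln)^{-c}$ for $x\in g_j$. Finally, $g_j$ is reached before exit with positive probability from $K_i$ if $S_{ij}<\infty$, by (4.4). Under A3.1 it is reached in one step with positive probability from any point. Q.E.D.

## 5. Extensions and Comments

**The first correction and the critical case.** Fix $j\ge1$ and merge the labels $j$ and $0$, giving the arrow from $i$ to the merged label the cost $\min(S_{i0},S_{ij})$. Let $A^{**}$ be the constant (4.2) for this smaller graph, with $A^{**}=0$ if $m=1$. We call $K_j$ *strictly deepest* if $A^{**}<A^*$. For a single limit set with $S_{10}>0$ this always holds.

**Theorem 3.** *Assume A2.1, A3.1, A3.2 and A4.1–A4.3, and let $K_j$ be strictly deepest. Fix $z_0=(x_0,\xi)$ with $x_0\in K_j$. Put $N_k=u_{a_k}(z_0)$ and $\bar\tau_k=a_kN_k$. For some $c>0$ the following hold.*

(a) *If $A_0>A^*$, then*

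$$\frac{E_{z_0}\tau^n}{\bar\tau_n}=1+\frac{\bar\tau_{n+1}-\bar\tau_n}{a_n}+O(n^{-\gamma-c}),\tag{5.1}$$

*and $\gamma$ cannot be replaced by a larger number in (1.3).*

(b) *If $A_0=A^*$, then for large $n$*

$$E_{z_0}\tau^n=[1+O(n^{-c})]\sum_{k\ge n}a_k\exp\Big(-\sum_{l=n}^{k-1}\frac1{N_l}\Big),\tag{5.2}$$

*the two sides being finite or infinite together.*

**Proof.** *Part 1. Leveling.* Take $d$ small compared with $A^*-A^{**}$, and put $\Theta=e^{(A^{**}+d')/\varepsilon}$. As in (4.5), for $\varepsilon$-sequences,

$$E_z[\text{number of steps needed to reach }g_j\cup g_0]\le\Theta V(x).\tag{5.3}$$

For $p\in\mathcal P$, the mean absorption times satisfy $t_i\le\Theta+t_j$ and $t_j\le(1+\Theta)\Delta(p)^{-1}_{jj}$. The first inequality shows that $W-M_j=A^*$, so that $N_k=k^{A^*/A_0+o(1)}$. The second shows that the probability $1/\Delta(p)^{-1}_{jj}$ of absorption before a return to $j$ is at most

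$$\chi=e^{-(A^*-A^{**}-3d')/\varepsilon}.$$

By Lemma 5, applied after the first transition with $F=\{0,j\}$, this bound also holds for $\{Y_l\}$.

Now use constant gain $\varepsilon$, and start at $z\in g_j\times\Xi$. By A4.2 and (4.1), with probability at least $e^{-2d/\varepsilon}$ the process stays in $G$ and is within $h$ of $x_0$ at a prescribed index not exceeding $T_1/\varepsilon$. By (3.3), it then moves to within $\varepsilon$ of $x_0$ in $\lceil h/\varepsilon\rceil$ steps with probability at least $c^{1+h/\varepsilon}$. Take $\ell_0(\xi')$ more steps in that ball, where $\xi'$ is the current noise state, and use A3.2. For small $h$ this gives a stopping time $\varsigma\le\lfloor T/\varepsilon\rfloor$, with at most $\ell$ possible values, such that

$$P_z\{Z_\varsigma\in\cdot\,,\ \varsigma<\nu_\varepsilon\}\ge\theta\mu,\qquad\theta=e^{-3d/\varepsilon}.$$

Here $\mu$ is the product of $\pi$ and the uniform law on the $\varepsilon$-ball about $x_0$.

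Let $\overline u$ and $\underline u$ be the supremum and infimum of $u_\varepsilon$ on $g_j\times\Xi$. Everywhere, $u_\varepsilon\le\overline u+\Theta V$ by (5.3). Also, $u_\varepsilon$ is at least $\underline u$ times the probability of reaching $g_j$ before exit. Apply the Markov property at $\varsigma$, and use these bounds on what remains of the law after $\theta\mu$ is subtracted. This gives

$$\overline u\le(1-\theta)\overline u+\theta\mu(u_\varepsilon)+C\Theta,\qquad\underline u\ge(1-\chi-\theta)\underline u+\theta\mu(u_\varepsilon).$$

Thus $\overline u-\underline u\le(C\Theta+\chi\underline u)/\theta\le e^{-c/\varepsilon}\underline u$. So $f_\varepsilon=1-u_\varepsilon/u_\varepsilon(z_0)$ satisfies

$$|f_\varepsilon|\le e^{-c/\varepsilon}\ \text{ on }g_j\times\Xi,\qquad-e^{-c/\varepsilon}V\le f_\varepsilon\le1\ \text{ on }G\times\Xi.\tag{5.4}$$

*Part 2. Dependence on the gain.* Put $u_\zeta=\Gamma_\zeta1$. By Lemma 3 and Cauchy's estimate, $|u_\zeta(z_0)/u_\varepsilon(z_0)-1|\le1/2$ for $|\zeta-\varepsilon|\le\varepsilon^{r+8}$. On this disc $|f_\zeta|\le CV/\varepsilon$, by (3.7) and (5.4). So the first two derivatives of $f_\varepsilon$ in $\varepsilon$ are bounded by $\varepsilon^{-C}V$. Taylor's formula at $\varepsilon\pm t$ and the lower bound in (5.4) give

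$$|\partial_\varepsilon f_\varepsilon|\le(|f_\varepsilon|+Ce^{-c/\varepsilon}V)/t+t\varepsilon^{-C}V,\qquad0<t\le\varepsilon^{r+9}.$$

Write $f_k$ for $f_{a_k}$, and take $t=k^{-s}$ with $s>0$ small. We obtain

$$|f_{k+1}-f_k|\le k^{-1+o(1)}\min\{V,\ k^s|f_{k+1}|+k^{-s}V\}.\tag{5.5}$$

*Part 3. Conditioning on survival.* Start at $Z_n=z_0$. Write $\langle\varphi\rangle_k=E[\varphi(Z_k);\nu^n>k]$ and $P_k=\langle1\rangle_k$. Put $U_k=(1-f_k(Z_k))I_{\{\nu^n>k\}}$ and $F_k=EU_k$. Since $Q_\varepsilon u_\varepsilon=u_\varepsilon-1$,

$$E[U_{k+1}-U_k\mid\mathcal F_k]=-\frac{I_{\{\nu^n>k\}}}{N_k}-E\big[(f_{k+1}-f_k)(Z_{k+1})I_{\{\nu^n>k+1\}}\mid\mathcal F_k\big].\tag{5.6}$$

We show by induction that there are $C_1,c_1>0$ such that

$$\langle V\rangle_k\le C_1P_k,\qquad\langle|f_k|\rangle_k\le k^{-c_1}P_k,\qquad k\ge n.\tag{5.7}$$

For $k=n$ this is clear. Fix $\beta$ strictly between $(A^{**}+d')/A_0$ and $A^*/A_0$. For $k>n$, put $k'=\max(n,k-\lfloor k^\beta\rfloor)$, and assume (5.7) at $k'$. By (2.1),

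$$\langle V\rangle_l\le e^{-ca_k(l-k')}\langle V\rangle_{k'}+C_2P_{k'},\qquad k'\le l\le k,\tag{5.8}$$

where $C_2$ does not depend on $C_1$. By (5.5) and (5.8), the expected absolute values of the drifts (5.6) between $k'$ and $k$ sum to at most $k^{-c}P_{k'}$. Here and below, $c$ does not depend on $c_1$ or $C_1$.

It follows that $F_k\ge(1-o(1))P_{k'}$. By (5.4), $F_k\le P_k+k^{-c}\langle V\rangle_k$. Hence $P_k\ge P_{k'}/2$. Now (5.8) gives the first bound in (5.7), with $C_1=4C_2+2V(x_0)$.

Let $\mathcal A$ be the event that $g_j$ is visited before exit at some index in $[k',k]$. It is certain if $k'=n$. Otherwise, (5.3) and Markov's inequality give $P(\{\nu^n>k\}\setminus\mathcal A)\le k^{-c}P_{k'}$. Optional stopping at the first such visit, with (5.4) and the bound on the drifts, gives

$$E[f_k(Z_k);\nu^n>k,\ \mathcal A]\le E[1-U_k;\mathcal A]\le Ck^{-c}P_{k'}.$$

Since $f_k\le1$ and $|f_k|\le f_k+2k^{-c}V$, we get $\langle|f_k|\rangle_k\le Ck^{-c}P_k$. This completes the induction, with $c_1=c/2$.

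*Part 4. Conclusion.* Take $s<c_1$ in (5.5). Then (5.6) and (5.7) give

$$F_k=[1+O(k^{-c})]P_k,\qquad F_{k+1}=F_k-P_k/N_k+O(k^{-1-c})P_k,\qquad F_n=1.\tag{5.9}$$

If $A_0=A^*$, then $N_k=k^{1+o(1)}$, so $\log(F_{k+1}/F_k)=-1/N_k+O(k^{-1-c})$. Summing, and using $E\tau^n=\sum a_kP_k$, proves (b).

Now let $A_0>A^*$, so that $N_k=k^{1-\gamma+o(1)}$ with $0<\gamma<1$. By (5.9), $P_k\le\exp(-k^{\gamma/3})$ for $k\ge n+n^{1-\gamma/2}$. Summing the increments of $\bar\tau_kF_k$ gives

$$E\tau^n-\bar\tau_n=\sum_{k\ge n}\big[(\bar\tau_{k+1}-\bar\tau_k)F_{k+1}+O(k^{-1-c})\bar\tau_kP_k\big].$$

The terms with $k>n+n^{1-\gamma/2}$ are negligible. For the others, (3.12) with $j=0$ and Cauchy's estimates give

$$\bar\tau_{k+1}-\bar\tau_k=\bar\tau_{n+1}-\bar\tau_n+O(n^{-1-\gamma/3})\bar\tau_n=O(n^{-1+o(1)})\bar\tau_n .$$

By Theorem 1 and (5.9), both $\sum P_k$ and $\sum F_{k+1}$ equal $[1+O(n^{-c})]N_n$. Dividing by $\bar\tau_n=a_nN_n$ yields (5.1).

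Finally, $\bar\tau_n=n^{1-\gamma+o(1)}$. So for each $s>0$ we have $\bar\tau_{n+1}-\bar\tau_n\ge n^{-\gamma-s}$ infinitely often, and $\gamma$ is optimal. Q.E.D.

**Both cases occur at the critical constant.** Let $G$ be the open unit ball, let $\sigma=I$, and let $b(x,\xi)=-x$ for $|x|\le2$ and $-2x/|x|$ otherwise. Then $K_1=\{0\}$, $L(\beta,x)=|\beta+x|^2/2$ near $\bar G$, and $A^*=1$. We claim that

$$u_\varepsilon(0)\asymp\varepsilon^{r/2-1}e^{1/\varepsilon},\tag{5.10}$$

where $\asymp$ means that the ratio lies between two positive constants.

Run $X_{k+1}=(1-\varepsilon)X_k+\varepsilon\psi_k$ from its stationary law, which is normal with covariance $\varepsilon I/(2-\varepsilon)$. The chi-square tail gives

$$p:=P\{|X_0|\ge1\}\asymp\varepsilon^{1-r/2}e^{-1/\varepsilon},\qquad P\{|X_0|\ge1+y\}\le Cpe^{-y/\varepsilon}.$$

Write $X_l=\varrho X_0+\zeta_l$, with $\varrho=(1-\varepsilon)^l$ and $\zeta_l$ independent of $X_0$. If $|X_l|\ge1$, then $|X_0|\ge1+(1-\varrho)/2$ or $|\zeta_l|\ge(1-\varrho)/2$. Hence

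$$P\{|X_0|\ge1,\ |X_l|\ge1\}\le Cp\,e^{-c\min(l,1/\varepsilon)}.$$

For $l>\varepsilon^{-2}$, use instead the alternatives $|X_0|\ge2$ or $|\zeta_l|\ge1-2\varrho$. These give the bound $Cp^2$.

So the number of indices $l<1/p$ with $|X_l|\ge1$ has mean at least one and bounded second moment. Therefore $P\{\nu_\varepsilon<1/p\}\ge c$, and $E\nu_\varepsilon\le1+1/p+(1-c)\sup u_\varepsilon$. A union bound gives $E\nu_\varepsilon\ge c/p$. By (5.4), the quantities $E\nu_\varepsilon$, $\sup u_\varepsilon$ and $u_\varepsilon(0)$ are asymptotically equal. This proves (5.10).

At $A_0=1$ we thus have $1/N_k\asymp(\log k)^{r/2-1}/k$. For $r=1$ the series in (5.2) diverges, so $E_0\tau^n=\infty$ and (1.2) fails. For $r\ge3$ it has the value $n^{1+o(1)}$, so (1.2) holds. The costs $S_{ij}$ are the same in both cases, so they alone cannot decide the critical case.

**Scope of the results.** Theorem 1 reduces the decreasing gain problem to constant gain problems, but does not evaluate the constant gain prefactor. For singular $\sigma$, or noise outside A3.2, we have proved only Theorem 2. The critical case with several equally deep limit sets is not treated.

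## References

1. H. J. Kushner, "Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo," LCDS Report 85-7, Brown University, 1985; SIAM J. Appl. Math. 47 (1987), 169–185. Numbering refers to the report.
2. M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.
3. B. Hajek, "Cooling schedules for optimal annealing," Math. Oper. Res. 13 (1988), 311–329.
4. C.-R. Hwang, S.-J. Sheu, "Large-time behavior of perturbed diffusion Markov processes with applications to the second eigenvalue problem for Fokker–Planck operators and simulated annealing," Acta Appl. Math. 19 (1990), 253–295.
5. H. Fang, G. Gong, M. Qian, "Annealing of iterative stochastic schemes," SIAM J. Control Optim. 35 (1997), 1886–1907.
6. O. Catoni, "Sharp large deviations estimates for simulated annealing algorithms," Ann. Inst. H. Poincaré Probab. Statist. 27 (1991), 291–383.
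7. L. Miclo, "Sur les problèmes de sortie discrets inhomogènes," Ann. Appl. Probab. 6 (1996), 1112–1156.
8. T.-S. Chiang, Y. Chow, "On the problem of exit from cycles for simulated annealing processes: a backward equation approach," Ann. Appl. Probab. 8 (1998), 896–916.
9. A. Aleksian, S. Villeneuve, "Freidlin–Wentzell type exit-time estimates for time-inhomogeneous diffusions and their applications," arXiv:2501.11797, 2025.
10. W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations," arXiv:2503.16398, 2025.
11. Y. Wang, L. Zhu, "Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing," arXiv:2612.04186, 2026.
12. K. Takahashi, "Adiabatic theorem for classical stochastic processes," arXiv:2309.16198, 2023.
13. E. Nummelin, "A splitting technique for Harris recurrent Markov chains," Z. Wahrsch. Verw. Gebiete 43 (1978), 309–318.
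14. C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," Numer. Math. 65 (1993), 109–120.
15. E. Solan, N. Vieille, "Perturbed Markov chains," J. Appl. Probab. 40 (2003), 107–122.
16. M. V. Day, "On the exponential exit law in the small parameter exit problem," Stochastics 8 (1983), 297–323.
17. S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," SIAM J. Algebraic Discrete Methods 3 (1982), 319–329.
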